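# Clustering using local increments: Application to exact segmentation of image sequences with spatially dependent noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Liu [2017] concerns the exact recovery of a partition of a finite metric space into regions that carry well separated curves, observed at $n$ times. It assumes independent Gaussian noise of known level. We allow arbitrary spatial dependence, and require only that the increments of the noise be sub-Gaussian with respect to the metric.

Consider any finite metric space with at most $K$ regions of arbitrary sizes and shapes, and let $\alpha\le\min(1/8,1/K)$. We determine, up to constant factors, the smallest squared distance between curves that permits exact recovery with probability $1-\alpha$ against all such noises. It is

$$\max_k\lambda_k^2\,\psi(\log(k+1))+D_K^2\,\psi(\log(1/\alpha)).$$

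Here $\lambda_1\ge\lambda_2\ge\cdots$ are the edge lengths of a minimum spanning tree, and $D_K$ is an explicit functional of the metric. In general $\psi(t)=t+n$. It improves to $t+\sqrt{nt}$ for independent frames with a known variogram, and there is an analogous form for independent frames and Hölder curves. For $1/K<\alpha\le1/8$ our bounds differ by a factor $O(\log K)$.

A polynomial-time algorithm attains the upper bound without knowing $K$. For a fixed number of regions and strongly correlated noise, the threshold can be lower than under independence by a power of the number of voxels.

## 1 Introduction

We first recall the segmentation problem and the assumption that we remove, and then describe the result.

### 1.1 Imaging context

A dynamic contrast enhanced (DCE) image sequence attaches a noisy time curve to each voxel. Voxels of one tissue share the same underlying curve, and a tissue may occupy several disconnected parts of the image. The task is to find these groups of voxels without knowing their number.

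Liu [2017] introduced the hierarchical method HiSET for this task; see also Liu et al. [2018]. Theorems 1 and 2 and Corollary 2 of the thesis state that HiSET finds the exact partition with high probability when the curves are separated and the number of frames is large.

### 1.2 Issues with spatial independence

The thesis observes that MRI and CT produce spatially correlated noise, and then sets this correlation aside in its Assumption 3. Correlation changes the problem in two ways.

- Averaging over a region may no longer reduce the noise.
- The difference between neighboring voxels may be far less noisy than either voxel.

The second effect suggests comparing distant voxels by adding up local differences. Errors then accumulate at the boundaries crossed. We determine how much can be gained despite this accumulation.

### 1.3 Statistical core of this paper

We let the metric of the landscape bound the increments of the noise, and prove the following.

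1. An algorithm with a local and a global step recovers the partition under any spatial dependence compatible with the metric. It needs no condition on the sizes or shapes of the regions (Theorem 1).
2. On every finite metric space, the separation it requires is minimax optimal over this class of noises, up to constants, when $\alpha\le\min(1/8,1/K)$ (Theorem 2 and Corollary 1).
3. For i.i.d. Gaussian frames, the metric can be learned from $O(\log(N/\alpha))$ pre-injection frames, where $N$ is the number of voxels (Corollary 3).

Under the assumptions of the thesis, the threshold for the squared distance between curves reduces to the known rate $\log N+\sqrt{n\log N}$ at fixed $\alpha$. For smooth noise of correlation length $R$ on a grid, with $K$ fixed, this rate is divided by $R^2$. Our algorithm differs from HiSET, and we prove no guarantee for HiSET itself.

### 1.4 Reading guide

Section 2 reviews earlier work. Section 3 gives the model (§3.1), the test and the geometric quantities (§3.2), the algorithm with its analysis (§3.3), and examples (§3.4).

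## 2 Previous state of the art

### 2.1 Independent noise

Ndaoud [2022] and Chen and Yang [2021] found sharp thresholds for exact recovery in Gaussian mixtures with two components, or with a few balanced components.

Even et al. [2024] showed that the threshold for $K$ balanced clusters is of order $\log N+\sqrt{nK\log N/N}$. They also record that single linkage succeeds at $\log N+\sqrt{n\log N}$. The latter is the relevant benchmark here, since neither the thesis nor this paper assumes balanced clusters.

Yu et al. [2022] studied approximate recovery of a partition of a graph. Vogt and Linton [2020] gave a multiscale method for clustering curves whose errors are independent across curves apart from additive fixed effects.

### 2.2 Dependent noise and smooth backgrounds

Li and Yang [2022] gave conditions for exact recovery by maximum likelihood under dependent Gaussian noise. Their covariance is known, and their signal is a known function of the labels. Their main criterion concerns a fixed number of communities of linear size, and computation is not addressed.

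Vinas and Amini [2023] is the closest work in its ideas. They observe, without noise, the sum of a $K$-valued function and a function with modulus of continuity $\omega$ on a metric space. They show that the labels are identifiable when the levels differ by more than $2K\omega(\lambda_1)$.

### 2.3 Discussion

The principle that errors accumulate with the number of levels, and not with the size of the space, is thus present in Vinas and Amini [2023]. We replace $K\lambda_1$ by a functional $D_K$ that has the correct order on every metric space. We also treat random noise. For this, the algorithm must ensure that nearly all its comparisons are as accurate as a single tree edge, up to a constant. This is the content of Lemma 3.

Several tools are classical:

- spanning trees in clustering [Gower and Ross, 1969];
- summation of local differences, as in phase unwrapping [Itoh, 1982];
- quadratic statistics with zero diagonal [Zheng, 1996] and multiresolution tests [Baraud et al., 2003];
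- random-sign priors for lower bounds [Baraud, 2002; Ingster and Suslina, 2003].

The formula defining $D_K$ resembles the robust path costs of Bertsimas and Sim [2003].

## 3 Clustering using local increments

### 3.1 Statistical model and objective

Let $(\mathcal X,\rho)$ be a known metric space with $N\ge2$ points, called voxels. We observe

$$I^x=i^x+\eta^x\in\mathbb R^n,\qquad x\in\mathcal X,$$

where the curves $i^x$ are deterministic. The norm $\|\cdot\|$ is Euclidean. A random vector $\zeta$ is *$r$-sub-Gaussian* if $\mathbb E e^{\langle u,\zeta\rangle}\le e^{r^2\|u\|^2/2}$ for all $u$.

**Assumption 1** *For all $x,y$, the vector $\eta^x-\eta^y$ is $\rho(x,y)$-sub-Gaussian.*

**Assumption 2** *The frames $(\eta_j^x)_{x\in\mathcal X}$, $j=1,\dots,n$, are independent.*

For example, both hold for i.i.d. centered Gaussian frames with any spatial covariance such that $\operatorname{Var}(\eta_1^x-\eta_1^y)\le\rho(x,y)^2$.

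**Definition 1** *The signal is a $\delta$-partition of size at most $K$ if $x\mapsto i^x$ takes at most $K$ values, and $\|i^x-i^y\|^2\ge n\delta^2$ whenever $i^x\ne i^y$.*

The separation condition of the thesis, applied to pairs of voxels, implies this one. The objective is to recover the level sets of $x\mapsto i^x$, which we call the true clusters.

We treat three models, each with its own function $\psi$.

- **(M1)** Only Assumption 1 is made. Put $\psi(t)=t+n$.
- **(M2)** Assumptions 1 and 2 hold, and the variogram $V(x,y)=\mathbb E\|\eta^x-\eta^y\|^2$ is known. Put $\psi(t)=t+\sqrt{nt}$.
- **(M3)** Assumptions 1 and 2 hold, and the variogram is unknown. Every difference $f=i^x-i^y$ is $(\beta,L)$-Hölder, meaning $|f_j-f_{j'}|\le L|(j-j')/n|^\beta$, with $0<\beta\le1$ and $L>0$ known. We require $d:=\lceil(2L/\delta)^{1/\beta}\rceil\le n/2$. Put $\psi(t)=t+\sqrt{dt}$.

Each $\psi$ is nonnegative, increasing and concave. Hence it is subadditive, and $\psi(at)\le a\psi(t)$ for $a\ge1$. The model of the thesis belongs to (M2), with $\rho(x,y)=\sqrt2$ for $x\ne y$.

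### 3.2 Equality test and geometry of the landscape

#### 3.2.1 Equality test

The algorithm forms combinations $W=\sum_xw_xI^x=f+\zeta$ with $\sum_xw_x=0$, where $f$ is the signal part and $\zeta$ the noise part. It must decide whether $f=0$. Define

$$T(W)=\begin{cases}\|W\|^2&\text{in (M1)},\\ \|W\|^2+\frac12\sum_{x,y}w_xw_yV(x,y)&\text{in (M2)},\\ W^\top Q_dW&\text{in (M3)}.\end{cases}$$

For fixed $w$, the statistic in (M2) equals $\|W\|^2-\mathbb E\|\zeta\|^2$.

To define $Q_d$, split $\{1,\dots,n\}$ into $d$ intervals of sizes $\lfloor n/d\rfloor$ or $\lceil n/d\rceil$. The entry $(j,j')$ of $Q_d$ is $1/(\nu-1)$ if $j\ne j'$ lie in the same interval, of size $\nu$. All other entries are zero. We write $Q=Q_d$ in (M3) and $Q=\mathrm{Id}$ otherwise.

The test *accepts* when $T(W)\le n\delta^2/4$.

**Lemma 1** *There is a universal constant $C_0$ such that the following holds.*

*(a) Let $w$ and $f$ be deterministic, and let $\zeta$ be $r$-sub-Gaussian. For $t\ge1$, with probability at least $1-4e^{-t}$,*

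$$|T(W)-f^\top Qf|\le\tfrac18\|f\|^2+C_0r^2\psi(t).\tag{1}$$

*In (M3), this also holds with $d$ replaced in $Q$ and $\psi$ by any positive integer $d'\le n/2$.*

*(b) If $f$ is a nonzero difference of two curves of a $\delta$-partition, then $f^\top Qf\ge\frac12\|f\|^2$. In (M3), this also holds for $Q_{d'}$ with $d\le d'\le n/2$.*

**Proof of Lemma 1:** On an interval of size $\nu$, the matrix $Q_d$ has eigenvalue $1$ on constants and $-1/(\nu-1)$ on their orthogonal complement. Since $\nu\ge2$, we have $\|Q_d\|_{\rm op}=1$ and $\|Q_d\|_F^2\le2d$.

(a) Write $T(W)-f^\top Qf=2\langle Qf,\zeta\rangle+S$. With probability at least $1-2e^{-t}$,

$$2|\langle Qf,\zeta\rangle|\le2r\|f\|\sqrt{2t}\le\tfrac18\|f\|^2+16r^2t.$$

In (M1), $S=\|\zeta\|^2$. For an independent standard Gaussian vector $Z$,

$$\mathbb Ee^{\|\zeta\|^2/(4r^2)}=\mathbb Ee^{\langle Z,\zeta\rangle/(\sqrt2r)}\le\mathbb Ee^{\|Z\|^2/4}=2^{n/2}.$$

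So $S\le4r^2(t+n)$ with probability at least $1-e^{-t}$.

In (M2) and (M3), the coordinates of $\zeta$ are independent, centered and $r$-sub-Gaussian. Moreover $S=\zeta^\top Q\zeta-\mathbb E\zeta^\top Q\zeta$; in (M3) the expectation vanishes because $Q_d$ has zero diagonal. For such coordinates, the Hanson–Wright inequality [Rudelson and Vershynin, 2013, Theorem 1.1] gives

$$|S|\le Cr^2\big(\|Q\|_F\sqrt t+\|Q\|_{\rm op}t\big)$$

with probability at least $1-2e^{-t}$, where $C$ is universal. This proves (a).

(b) Only (M3) needs an argument. Let $\Pi$ be the operator that averages over each interval. Two indices in one interval differ by at most $n/d$. Hence

$$\|f-\Pi f\|^2\le nL^2d^{-2\beta}\le n\delta^2/4\le\|f\|^2/4.$$

It follows that $f^\top Q_df\ge\|f\|^2-2\|f-\Pi f\|^2\ge\|f\|^2/2$. Both proofs apply unchanged to $d'$. □

Suppose that $f$ is a difference of two true curves. By Lemma 1, the test answers correctly on the event (1) as soon as

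$$C_0r^2\psi(t)<n\delta^2/16.\tag{2}$$

#### 3.2.2 Two geometric quantities

Fix a minimum spanning tree of $(\mathcal X,\rho)$, with edge lengths $\lambda_1\ge\dots\ge\lambda_{N-1}$. Every edge on the tree path from $x$ to $y$ has length at most $\rho(x,y)$, since otherwise an exchange would shorten the tree. In particular, deleting the $k$ longest edges leaves $k+1$ components at mutual distance at least $\lambda_k$.

For $g\ge0$, charge a step from $x$ to $y$ its length $\rho(x,y)$ if this exceeds $g$, and nothing otherwise. Let $\rho_g(x,y)$ be the least total charge of a sequence of steps from $x$ to $y$. This pseudometric is nonincreasing in $g$. Define

$$D_K=\min_{g\ge0}\Big\{Kg+\max_{x,y}\rho_g(x,y)\Big\}.$$

The minimum is attained at a value taken by $\rho$, possibly $0$. So $D_K$ is computable in polynomial time.

**Lemma 2** *Let $K\ge2$.*

*(a) We have $\lambda_1\le D_K\le\min(K\lambda_1,\operatorname{diam}\mathcal X)$. Also, $D_K$ is nondecreasing in $K$, and $D_{2K}\le2D_K$.*

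*(b) Any two voxels are joined by a sequence of steps, called a $K$-road, of the following form. Fewer than $K$ steps are "long", and their total length is at most $D_K$. All other steps are tree edges of length at most $D_K/K$.*

*(c) There is a 1-Lipschitz function $h:\mathcal X\to\mathbb R$ with at most $K$ values, with $\min h=0$ and $\max h\ge D_K/8$.*

**Proof of Lemma 2:** (a) The upper bounds come from $g=\lambda_1$ and $g=0$. If $g\ge\lambda_1$, then $Kg\ge\lambda_1$. If $g<\lambda_1$, then crossing the cut defined by the longest tree edge costs at least $\lambda_1$. The last two claims follow from the definition.

(b) Put $g=D_K/K$. A minimizer in the definition of $D_K$ is at most $g$, so $\max\rho_g\le D_K$. In a sequence of least charge, the steps longer than $g$ have total length at most $D_K=Kg$. There are therefore fewer than $K$ of them. Replace each other step by its tree path.

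(c) Put $g=D_K/(2K)$. By definition of $D_K$, there are $x_0,x_1$ with $\rho_g(x_0,x_1)\ge D_K-Kg=Kg$. Set

$$h(x)=\frac g2\min\big\{\lfloor\rho_g(x_0,x)/g\rfloor,\ K-1\big\}.$$

If $\rho(x,y)\le g$, then $h(x)=h(y)$. Otherwise $|h(x)-h(y)|\le(\rho(x,y)+g)/2\le\rho(x,y)$. Finally, $h(x_0)=0$ and $h(x_1)=(K-1)g/2\ge D_K/8$. □

All our thresholds are expressed through

$$\Lambda(K,t)=\max_{1\le k<N}\lambda_k^2\,\psi(\log(k+1))+D_K^2\,\psi(t).$$

### 3.3 The clustering procedure

The algorithm runs in stages $\kappa=2,4,8,\dots$, where $\kappa$ is a provisional bound on the number of clusters. Each stage starts afresh with one labelled voxel, a fixed root $o$. The labelled voxels are divided into *classes*. All arbitrary choices follow fixed rules that do not use the data.

A *link* from a class $X$ to a class $Y$ is a list of pairs of labelled voxels $(x_1,y_1),\dots,(x_m,y_m)$ such that $x_1\in X$, $y_m\in Y$, and $y_s$ is in the same class as $x_{s+1}$ for each $s<m$. Its length is $\sum_s\rho(x_s,y_s)$. The empty list links a class to itself.

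Let $\operatorname{dist}(X,Y)$ be the least length of a link. This is a shortest-path metric on the classes, and it can only decrease during a stage.

To **insert** an unlabelled voxel $x$ from a labelled voxel $y$ of class $X$, examine the classes $Y$ in nondecreasing order of $\operatorname{dist}(X,Y)$. For each one, take a shortest link from $X$ to $Y$ and test

$$W=(I^x-I^y)+\sum_s(I^{x_s}-I^{y_s}).\tag{3}$$

The *length* of this test is $\rho(x,y)+\operatorname{dist}(X,Y)$. At the first acceptance, put $x$ in $Y$ and stop. If no test accepts, open the new class $\{x\}$.

If each class lies in one true cluster, the signal part of (3) telescopes to $i^x$ minus the curve of $Y$.

#### 3.3.1 Local clustering

Choose a tree edge from a labelled voxel $y$ to an unlabelled voxel $x$, and insert $x$ from $y$. Repeat until every voxel is labelled.

#### 3.3.2 Global clustering

Whenever a local step opens a new class at $x$, pause the local steps and follow a $\kappa$-road from $o$ to $x$. Insert each unlabelled voxel on the road from its predecessor. Then resume the local steps. Classes opened along the road do not trigger another global step.

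#### 3.3.3 Automatic selection of the number of clusters

As soon as there are $\kappa+1$ classes, abandon the stage and double $\kappa$. The output is the partition produced by the first completed stage. The algorithm takes polynomial time in $N$ and $n$, and uses neither $K$ nor $\alpha$.

From now on, $2\le K\le N$ and $0<\alpha\le1/8$.

**Theorem 1 - Exact recovery -** *There is a universal constant $C$ such that, in each of (M1), (M2) and (M3), the condition*

$$n\delta^2\ge C\,\Lambda\big(K,\log(K/\alpha)\big)$$

*ensures that the algorithm exactly recovers any $\delta$-partition of size at most $K$ with probability at least $1-\alpha$.*

The tests performed depend on the data, so Lemma 1 does not apply to them directly. We study instead the *ideal run*, in which every test is answered correctly. This run is deterministic. Its classes are the nonempty intersections of the true clusters with the labelled set. It returns the true partition at a stage $\kappa\le2K$.

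The next two lemmas control its tests.

**Lemma 3** *In stage $\kappa$ of the ideal run, every test has length at most $7D_\kappa$. The tests of this stage can be divided into groups $E_k$ $(1\le k<N)$ and $F_p$ $(p\ge0)$ such that:*

- *$E_k$ contains at most $\kappa$ tests, each of length at most $3\lambda_k$;*
- *$F_p$ contains at most $2\kappa^3$ tests, each of length at most $9\cdot2^{-p}D_\kappa$.*

**Proof of Lemma 3:** Write $D=D_\kappa$, and let $O$ be the class of the root. Whenever a test is made, there are at most $\kappa$ classes.

*Distances between classes.* Suppose that all voxels of an initial part $o=v_0,\dots,v_m$ of a $\kappa$-road are labelled. Their classes form a walk from $O$ to the class of $v_m$. Erase the loops of this walk. The remaining steps form a link that uses at most $\kappa-1$ steps of the road, each at most once. The long steps among them contribute at most $D$, and the others at most $(\kappa-1)D/\kappa$. So the class of $v_m$ is within $2D$ of $O$.

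We deduce by induction that every class is within $2D$ of $O$ before each local step.

- A class opened by the local step is initially within $2D+\lambda_1\le3D$ of $O$. It is within $2D$ once the following global step has labelled its road.
- A class opened during that global step is within $2D$ of $O$ from its creation.

Thus any two classes are within $6D$ of each other whenever a test is made. Every insertion uses a tree edge or a long step, and both have length at most $D$. Every test therefore has length at most $7D$.

*Grouping the tests.* An insertion makes at most $\kappa$ tests. At most $\kappa$ insertions open a class. There are at most $\kappa$ global steps, so at most $\kappa^2$ insertions use a long step. Put the tests of all these insertions in $F_0$.

Every other insertion uses a tree edge $(y,x)$, with $y$ in some class $X$, and puts $x$ in an existing class $Y$. No tree edge is used twice. Since classes are examined in order of distance, all tests of this insertion have length at most $\rho(x,y)+\operatorname{dist}(X,Y)$.

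If $\operatorname{dist}(X,Y)\le2\rho(x,y)$, put these tests in $E_k$, where $k$ is the rank of the edge.

Otherwise, their lengths are at most $\frac32\operatorname{dist}(X,Y)$. After the insertion, the single pair $(y,x)$ is a link from $X$ to $Y$, so $\operatorname{dist}(X,Y)$ has been at least halved. For each unordered pair $\{X,Y\}$, number these halving insertions $p=0,1,\dots$ in order of occurrence. Just before insertion $p$ we have $\operatorname{dist}(X,Y)\le6\cdot2^{-p}D$. Put its tests in $F_p$.

Each $F_p$ receives at most $\kappa+\kappa^2+\kappa^2/2\le2\kappa^2$ insertions, which gives the stated count. □

**Lemma 4** *To each test $q$ of the ideal run one can attach a number $t_q\ge1$, not depending on $\psi$, such that $\sum_q4e^{-t_q}\le\alpha$. If $q$ belongs to stage $\kappa$ and has length $r_q$, then*

$$r_q^2\psi(t_q)\le324\,\Lambda\big(\kappa,\log(\kappa/\alpha)\big).$$

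**Proof of Lemma 4:** In stage $\kappa$, put $s=\log(\kappa/\alpha)\ge1$. Take $t_q=2\log(k+1)+4s$ on $E_k$, and $t_q=p+4s$ on $F_p$. The stage contributes at most

$$4e^{-4s}\Big(\kappa\sum_{k\ge1}(k+1)^{-2}+2\kappa^3\sum_{p\ge0}e^{-p}\Big)\le\frac{16\alpha^4}{\kappa}$$

to the sum. Summing over the stages gives at most $16\alpha^4\le\alpha$.

On $E_k$, using $\lambda_k\le D_\kappa$,

$$r_q^2\psi(t_q)\le18\lambda_k^2\psi(\log(k+1))+36D_\kappa^2\psi(s).$$

On $F_p$,

$$r_q^2\psi(t_q)\le81\cdot4^{-p}(p+4)D_\kappa^2\psi(s)\le324D_\kappa^2\psi(s).\qquad\square$$

**Proof of Theorem 1:** Fix a test of the ideal run. Its coefficients are deterministic. Its noise part is a sum $\zeta=\sum_s\xi_s$ of increments, where $\xi_s$ is $r_s$-sub-Gaussian and $r=\sum_sr_s$ is the length of the test. Discard the terms with $r_s=0$, which vanish. By convexity,

$$\mathbb Ee^{\langle u,\zeta\rangle}\le\sum_s\frac{r_s}r\,\mathbb Ee^{(r/r_s)\langle u,\xi_s\rangle}\le e^{r^2\|u\|^2/2}.$$

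So $\zeta$ is $r$-sub-Gaussian, whatever the spatial dependence.

For $\kappa\le2K$, Lemma 2(a) gives

$$\Lambda\big(\kappa,\log(\kappa/\alpha)\big)\le8\,\Lambda\big(K,\log(K/\alpha)\big).\tag{4}$$

If $C$ is large enough, Lemma 4 then shows that (2) holds for every pair $(r_q,t_q)$. By Lemma 1 and a union bound, all tests of the ideal run answer correctly on the observed data with probability at least $1-\alpha$.

The next action of the algorithm depends only on the previous answers. On this event, the actual run therefore coincides with the ideal run, by induction on the tests. □

We now show that no procedure does substantially better, whatever the metric space.

**Theorem 2 - Impossibility -** *In each of the three models, suppose that*

$$n\delta^2\le c\,\Lambda\big(K,\log(1/\alpha)\big),$$

*where $c>0$ is a small constant, universal in (M1) and (M2) and depending only on $\beta$ in (M3). Then every procedure fails with probability greater than $\alpha$ for some $\delta$-partition of size at most $K$ and some noise allowed by the model. The noise can be taken Gaussian, possibly degenerate, with i.i.d. frames.*

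The proof uses a standard family of alternatives. Put $\psi_m(t)=t+\sqrt{mt}$.

**Lemma 5** *There are orthogonal vectors $\phi_1,\dots,\phi_m$ of squared norm $n\delta^2/m$ with the following properties. In (M1) and (M2), $m=n$. In (M3), $m\ge24^{-1/\beta}d/8$, and every $v=\sum_s\pm\phi_s$ is $(\beta,L)$-Hölder.*

*Let $P_0=\mathcal N(0,\sigma^2\mathrm{Id})$, and let $P_1$ be the mixture of the laws $\mathcal N(v,\sigma^2\mathrm{Id})$ over uniform signs. Then*

$$n\delta^2\le\tfrac12\sigma^2\psi_m(t)\quad\Longrightarrow\quad1+\chi^2(P_1,P_0)\le e^t.\tag{5}$$

**Proof of Lemma 5:** In (M1) and (M2), use the coordinate vectors multiplied by $\delta$.

In (M3), put $d_0=(L/(12\delta))^{1/\beta}$, so that $d=\lceil24^{1/\beta}d_0\rceil$. If $d_0<1$, take $m=1$ and the constant vector with entries $\delta$.

Otherwise, let $\nu=\lceil n/d_0\rceil$ and $m=\lfloor n/\nu\rfloor$. Since $1\le d_0\le n$, we have $m\ge n/(2\nu)\ge d_0/4$. Let $\phi_s$ be supported on the $s$-th block of $\nu$ consecutive indices, with entries $a\min(j,\nu+1-j)/\nu$ for $1\le j\le\nu$. Choose $a>0$ to give the required norm.

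These entries have average at least $a/4$. So $n\delta^2\ge m\nu a^2/16\ge na^2/32$, and $a\le6\delta$. For any signs,

$$|v_j-v_{j'}|\le2a\min\big(1,|j-j'|/\nu\big)\le12\delta\,d_0^\beta\,|(j-j')/n|^\beta=L|(j-j')/n|^\beta.$$

Finally, put $z=n\delta^2/\sigma^2$. For independent copies $v,v'$,

$$1+\chi^2(P_1,P_0)=\mathbb Ee^{\langle v,v'\rangle/\sigma^2}=\cosh(z/m)^m\le e^{\min(z,\,z^2/m)}.$$

The hypothesis of (5) gives $z\le\max(t,\sqrt{mt})$, so the exponent is at most $t$. □

**Proof of Theorem 2:** Suppose that a procedure, possibly randomized, has error probability at most $\alpha$ on all the instances in the statement. We derive three lower bounds on $n\delta^2$.

*Step 1: the tree term.* Delete the $k$ longest tree edges. Give all voxels in one component the same noise vector, with law $\mathcal N(0,\frac12\lambda_k^2\mathrm{Id})$, independently across the $k+1$ components. Assumption 1 holds because the components are at mutual distance at least $\lambda_k$.

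Let $\bar P_0$ be the law of the data under the zero signal. Let $\bar P_1$ be the law when one uniformly chosen component carries the random curve $v$ of Lemma 5 and the others carry $0$. By independence,

$$\chi^2(\bar P_1,\bar P_0)=\chi^2(P_1,P_0)/(k+1),\qquad\text{with }\sigma^2=\lambda_k^2/2.$$

The procedure returns a single cluster with probability at least $7/8$ under $\bar P_0$ and at most $1/8$ under $\bar P_1$. Total variation is at most $\frac12\sqrt{\chi^2}$, so $\chi^2(\bar P_1,\bar P_0)>1$. By (5),

$$n\delta^2>\tfrac14\lambda_k^2\,\psi_m(\log(k+1)).\tag{6}$$

*Step 2: the accumulation term.* Take $h$ from Lemma 2(c), and put $\bar h=\max h\ge D_K/8$. Use the noise $\eta^x=h(x)Z$, with $Z$ standard Gaussian in $\mathbb R^n$. It satisfies Assumption 1 because $h$ is 1-Lipschitz. For $v\in\mathbb R^n$, define the signal

$$i_v^x=M\,h(x)\,\mathbb 1_{\{h(x)<\bar h\}}\,(1,\dots,1)+\frac{h(x)}{\bar h}\,v.$$

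We only use vectors $v$ in a bounded set. For $M$ large enough, $i_v$ is then a $\delta$-partition of size at most $K$ whenever $v=0$ or $\|v\|^2\ge n\delta^2$. Its differences are $(\beta,L)$-Hölder if $v$ is. The sets $\{h=0\}$ and $\{h=\bar h\}$ lie in the same true cluster exactly when $v=0$.

The data are equivalent to the single observation $v+\bar hZ$. Let $P_0,P_1$ be as in Lemma 5, with $\sigma=\bar h$. Let $\mathcal E$ be the event that the output does not put these two sets in one cluster. By the Cauchy–Schwarz inequality,

$$(1-\alpha)^2\le P_1(\mathcal E)^2\le\big(1+\chi^2(P_1,P_0)\big)P_0(\mathcal E).\tag{7}$$

Since $P_0(\mathcal E)\le\alpha\le1/8$, we obtain $1+\chi^2(P_1,P_0)>\alpha^{-1/2}$. By (5) with $t=\frac12\log(1/\alpha)$,

$$n\delta^2>\tfrac14\bar h^2\,\psi_m(\log(1/\alpha)).\tag{8}$$

The variogram is the same under the competing hypotheses in both steps, so knowing it does not affect the argument. Inequalities (6) and (8) prove the theorem in (M2) and (M3).

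*Step 3: the additional term in (M1).* Suppose that $\delta\le\bar h/4$. Under the signal $i_0$ and the noise of Step 2, the data are exactly $i_{\bar hZ}$.

The event $n/16\le\|Z\|^2\le16n$ has probability at least $1-(e/16)^{n/2}-1/16>1/2$, by the Chernoff and Markov inequalities. On this event, $i_{\bar hZ}$ is itself a $\delta$-partition. Zero noise is allowed in (M1), so on these data the procedure must produce $\mathcal E$ with probability at least $1-\alpha$. This gives $\alpha\ge(1-\alpha)/2$, a contradiction.

Hence $n\delta^2>nD_K^2/1024$. Together with (6), (8) and $\lambda_k\le D_K$, this proves the theorem in (M1). □

Combining the two theorems gives the minimax threshold.

**Corollary 1** *Let $\alpha\le\min(1/8,1/K)$. On every finite metric space and in each of the three models, the threshold for exact recovery with worst-case error probability $\alpha$ is*

$$n\delta^2\asymp\max_k\lambda_k^2\,\psi(\log(k+1))+D_K^2\,\psi(\log(1/\alpha)).$$

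*The constants are universal, except for a dependence on $\beta$ in (M3). In (M1), the same holds for every $\alpha\le1/8$ if $n\ge\log K$.*

Indeed, the two values of $\Lambda$ in Theorems 1 and 2 differ by a factor of at most $1+\log K/\log(1/\alpha)$. In (M1) this factor is also at most $1+(\log K)/n$.

#### 3.3.4 Parameter selection

The algorithm uses $\delta$ and $\rho$, and also $(\beta,L)$ in (M3). We first remove the need for $\delta$, $\beta$ and $L$ in that model.

Put $\alpha'=\alpha/\log_2n$, and write $\Lambda_m$ for $\Lambda$ computed with $\psi_m$. In stage $\kappa$, let the *multiresolution test* accept when

$$W^\top Q_{d'}W\le\tau(d',\kappa):=324\,C_0\,\Lambda_{d'}\big(\kappa,\log(\kappa/\alpha')\big)$$

for all $d'\in\{1,2,4,\dots\}$ with $d'\le n/2$.

**Corollary 2** *Consider (M3) with $d\le n/4$, and suppose that $n\delta^2\ge C\Lambda_d(K,\log(K/\alpha'))$ for a large universal $C$. With the multiresolution test, the algorithm recovers any $\delta$-partition of size at most $K$ with probability at least $1-\alpha$. It uses none of $K,\delta,\beta,L$.*

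**Proof of Corollary 2:** There are at most $\log_2n$ values of $d'$. Apply Lemma 4 with $\alpha'$. With probability at least $1-\alpha$, inequality (1) holds for every test of the ideal run and every $d'$, with its last term at most $\tau(d',\kappa)$.

On this event, every test with $f=0$ accepts. If $f\ne0$, take the power of two $d'\in[d,2d)$. By Lemma 1(b), its statistic is at least $\frac38n\delta^2-\tau(d',\kappa)$. By (4) and $\Lambda_{d'}\le\sqrt2\Lambda_d$, this exceeds $\tau(d',\kappa)$ when $C$ is large. We conclude as in Theorem 1. □

Next, we learn the metric from the frames acquired before the injection.

**Corollary 3** *Let the noise frames be i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ unknown. Suppose that $\rho(x,y):=\operatorname{Var}(\eta_1^x-\eta_1^y)^{1/2}$ is positive for $x\ne y$. Suppose also that $n_0\ge C\log(N/\alpha)$ further frames are available, on which each voxel's signal is constant in time.*

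*Run the algorithm with $\hat\rho(x,y)$ equal to twice the sample standard deviation of $I^x-I^y$ over these frames. Then Theorem 1 in (M1) and (M3), and Corollary 2, hold with probability at least $1-2\alpha$. Here $\Lambda$ is computed from $\rho$, and the constants are multiplied by $16$.*

**Proof of Corollary 3:** For each pair of distinct voxels, $(n_0-1)\hat\rho^2/(4\rho^2)$ has law $\chi^2_{n_0-1}$. Chernoff's bound and a union bound give $\rho\le\hat\rho\le4\rho$ with probability at least $1-\alpha$. On this event $\hat\rho$ is a metric, since it is a multiple of a Euclidean distance between centered vectors. It is independent of the other $n$ frames.

Both $D_K$ and $\lambda_k$ are homogeneous of degree one and nondecreasing in the metric. For $D_K$ this follows from the definition. For $\lambda_k$, note that $\lambda_k\le g$ exactly when the graph joining points at distance at most $g$ has at most $k$ components. So passing from $\rho$ to $\hat\rho$ multiplies $\Lambda$ by at most $16$. Apply the earlier results conditionally on $\hat\rho$. □

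#### 3.3.5 Generalization

The mean need not be constant within a cluster. Suppose that $I^x=i^x+b^x+\eta^x$, where the unknown deterministic background satisfies $\|b^x-b^y\|\le\sqrt n\,B\rho(x,y)$.

**Proposition 1** *Theorem 1 remains true if in addition $\delta\ge700BD_K$. Without noise, this condition alone suffices. If $\delta\le BD_K/8$, the partition is not identifiable even without noise.*

**Proof of Proposition 1:** By Lemma 3, the tests of the ideal run have length at most $14D_K$. The background therefore adds to $W$ a deterministic vector $e$ with $\|e\|\le14\sqrt nBD_K\le\sqrt n\delta/50$.

Apply Lemma 1(a) to $f+e$. If $f=0$, then (1) and (2) imply acceptance. If $f\ne0$, then

$$(f+e)^\top Q(f+e)-\tfrac18\|f+e\|^2\ge\Big(\tfrac12-\tfrac2{50}-\tfrac1{2500}-\tfrac18\big(\tfrac{51}{50}\big)^2\Big)\|f\|^2\ge\tfrac5{16}n\delta^2,$$

so (1) and (2) imply rejection. Without noise, $T(W)=(f+e)^\top Q(f+e)$, and (2) is not needed.

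For the last claim, take $v=(\delta,\dots,\delta)$ in Step 2 of the proof of Theorem 2. If $\delta\le BD_K/8\le B\bar h$, then $i_v-i_0$ is an allowed background. The signals $i_0$ and $i_v$ thus explain the same data with different partitions. □

### 3.4 Illustration

**Independent noise.** In the model of the thesis, $\lambda_k=D_K=\sqrt2$. For all $K\le N$ and $\alpha\le1/8$, Theorem 1 requires

$$n\delta^2\gtrsim\log(N/\alpha)+\sqrt{n\log(N/\alpha)},$$

which is the known single-linkage rate. Since the algorithm does not use $\alpha$, its error probability is at most $\exp(-cn\min(\delta^2,\delta^4))$ once $n\min(\delta^2,\delta^4)\ge C\log N$.

The thesis announces a bound of order $e^{-cn\log n}$ for returning too many clusters, together with a bound $\alpha$ for returning too few. No method can satisfy both. Take two voxels whose curves either agree or differ by the constant $2\delta$. The argument of (7) shows that equal curves are split with probability at least $(1-\alpha)^2e^{-4n\delta^2}$. Exponential decay in $n$ is thus the correct order.

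**Correlated noise on a grid.** On a square or cubic grid with unit spacing, let

$$\rho(x,y)=\min\{1,(\|x-y\|/R)^\gamma\},\qquad0<\gamma\le1,$$

with $R$ between $1$ and the Euclidean diameter of the grid. Then $\lambda_k=R^{-\gamma}$ and $D_K=\min(1,KR^{-\gamma})$. For $\alpha\le\min(1/8,1/K)$, the threshold is

$$n\delta^2\asymp R^{-2\gamma}\psi(\log N)+\min(1,K^2R^{-2\gamma})\,\psi(\log(1/\alpha)).$$

For fixed $K$ and $\alpha$, correlation divides the right-hand side by $R^{2\gamma}$. On a square grid with $\gamma=1$, this factor can be of order $N$.

For comparison, consider the rule that knows the true curves and assigns each voxel to the nearest one. With independent Gaussian frames of marginal variance of order one, it needs $n\delta^2\gtrsim1$ to classify even one voxel reliably. Theorem 1 can recover every voxel while $n\delta^2\to0$.

**An irregular landscape.** Place $N$ points on a line with gaps $k^{-1/2}$, $1\le k<N$. The choice $g=K^{-1/2}$ gives $D_K\le3\sqrt K$, while $K\lambda_1=K$ and the diameter is of order $\sqrt N$. For a Lipschitz background without noise, Proposition 1 needs a separation of order $B\sqrt K$. The condition of Vinas and Amini [2023] asks for $2BK$.

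## Conclusion

Exact segmentation does not require spatial independence. When the noise increments are dominated by a metric and $\alpha\le\min(1/8,1/K)$, the minimax separation is determined up to constants by the spanning tree lengths and by $D_K$. A polynomial-time algorithm attains it.

Two limits remain. For $1/K<\alpha\le1/8$, the bounds may differ by a factor of order $\log K$. Also, the lower bound concerns the worst noise compatible with the metric, so a particular known covariance may permit a smaller separation.

## Bibliography

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8(5):577–606.

Baraud, Y., Huet, S., and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *The Annals of Statistics*, 31(1):225–251.

Bertsimas, D. and Sim, M. (2003). Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71.

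Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 67(6). arXiv:2001.01194.

Even, B., Giraud, C., and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Gower, J. C. and Ross, G. J. S. (1969). Minimum spanning trees and single linkage cluster analysis. *Applied Statistics*, 18:54–64.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Itoh, K. (1982). Analysis of the phase unwrapping algorithm. *Applied Optics*, 21(14):2470.

Li, Z. and Yang, S. (2022). Exact recovery of community detection in dependent Gaussian mixture models. arXiv:2209.14859.

Liu, F. (2017). *Hierarchical clustering using equivalence test: Application on automatic segmentation of Dynamic Contrast Enhanced image sequence*. PhD thesis, Université Paris Descartes.

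Liu, F., Cuenod, C.-A., Thomassin-Naggara, I., Chemouny, S., and Rozenholc, Y. (2018). Hierarchical segmentation using equivalence test (HiSET): Application to DCE image sequences. arXiv:1810.03586.

Ndaoud, M. (2022). Sharp optimal recovery in the two-component Gaussian mixture model. *The Annals of Statistics*, 50(4). arXiv:1812.08078.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9.

Vinas, L. and Amini, A. A. (2023). Step and smooth decompositions as topological clustering. arXiv:2311.05756.

Vogt, M. and Linton, O. (2020). Multiscale clustering of nonparametric regression curves. *Journal of Econometrics*, 216. arXiv:1903.01459.

Yu, Y., Madrid Padilla, O. H., and Rinaldo, A. (2022). Optimal partition recovery in general graphs. In *AISTATS*. arXiv:2110.10989.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *Journal of Econometrics*, 75:263–289.
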